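# THE COST OF REMOVING EXECUTION-ORDER NOISE FOR TOOL-USING LANGUAGE AGENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A tool-using agent can often perform the same work in exponentially many orders, and the sampled order adds noise to its policy gradient. Pairwise Workflow Policy Optimization removes the noise between two orders and leaves tractable aggregation of larger sets open. We determine the cost of aggregating all orders, for every dependency structure, up to factors polynomial in the episode length and inverse accuracy. The answer is $W_D=\sum_I\min\{D,e(I)\}$, where $I$ ranges over partially completed workflows, $e(I)$ counts their orders, and $D$ measures how much the policy remembers about order. For $m$ calls, $3mW_D/\varepsilon$ policy queries per rollout give an exactly unbiased gradient whose normalized variance is within $\varepsilon$ of full enumeration. The estimator needs no mixing assumption and no model of the policy's memory. With fewer than $\varepsilon^3W_D/(144m)$ queries per rollout, no estimator, even a biased one, improves on the raw gradient by more than an $\varepsilon$ fraction in the worst case over large batches.

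## 1 INTRODUCTION

Reinforcement learning for language agents draws its signal from a limited number of tool interactions. Much of the variation between these interactions is irrelevant to the task. Independent lookups and disjoint writes can be interleaved in many ways with the same outcome, yet each interleaving produces a different gradient.

Pairwise Workflow Policy Optimization (PWPO; Anonymous, 2026) identifies this *order noise* and removes the part attributable to one verified adjacent swap. Its authors close by asking for tractable aggregation over larger sets of alternatives that retains their statistical guarantees. The obstacle is history dependence. Two orders that reach the same environment state leave different text in the policy's context, so their continuations have different probabilities and cannot be merged by dynamic programming. We ask how many policy evaluations are necessary and sufficient to remove nearly all order noise.

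We introduce *lattice aggregation*, which keeps a small weighted pool of orders for each partially completed workflow and plants the observed rollout among them. Its cost depends on the number of partial workflows and on the policy's *order memory*. We then show that both dependences are unavoidable.

The paper establishes three results:

- **All verified orders can be aggregated without enumeration.** Lattice aggregation preserves the gradient's mean, never increases its covariance, and approaches full aggregation in every parameter direction. Its cost is polynomial when concurrency is bounded and order memory is polynomial (Theorem 1).
- **Its cost is nearly optimal for every workflow.** One explicit quantity separates budgets that remove almost all order noise from budgets that remove almost none (Theorem 2, our main result).
- **Both conclusions extend beyond the basic setting.** We treat policies with no uniform memory bound, off-policy ratios, and estimators that can read the policy's code (Section 5).

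## 2 RELATED WORK

**Marginalization over equivalent executions.** CAPG and marginal policy gradients integrate over actions with the same effect (Fujita & Maeda, 2018; Eisenach et al., 2019). PWPO does so for two complete transcripts. When the action distribution depends only on the equivalence class of the history, a forward recursion on the quotient graph is exact (Xie et al., 2026), as in classical algorithms on ideal lattices (De Loof et al., 2006). That is the case $D=1$ below. We allow the policy to distinguish equivalent histories in an unknown way.

**Particle methods.** Planting a reference path is the idea of conditional sequential Monte Carlo (Andrieu et al., 2010). The argument with two references in Appendices A.2 and A.4 adapts Andrieu et al. (2018). They obtain pool sizes linear in the horizon under a uniform bound on normalized future likelihoods. Lindsten et al. (2015) obtain superlinear sizes on model-generated data under positivity and moment conditions. Golowich et al. (2026) bound sampling error by coverage tails, and Arnon et al. (2026) simulate samplers with $k$ bits of state at an overhead of roughly $2^k$. Keeping separate samples in each stratum follows Chen (1992) and Arenas et al. (2021). Our new step is Lemma 2, which bounds the total influence of planted paths over a branching and merging diagram using order memory alone.

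**Information and computational barriers.** Our memory measure is a Shtarkov sum (Shtarkov, 1987), whose logarithm is maximal leakage (Issa et al., 2020). Counting linear extensions exactly is #P-complete (Brightwell & Winkler, 1991), but this does not preclude approximate variance reduction. Montanari (2015) shows that reduction to a sufficient statistic can make estimation intractable. Our lower bound applies to each fixed workflow and concerns gradient error directly.

## 3 PRELIMINARY STUDY

**How much noise can one pair remove?** Consider $m/2$ successive pairs of commuting calls. The policy orders pair $i$ by an independent sign $z_i$ with mean $\theta$. At $\theta=0$, these choices contribute $\sum_i z_i$ to the score, with variance $m/2$. One adjacent swap averages out at most one sign. It therefore removes at most a fraction $2/m$ of the order noise, while enumeration requires $2^{m/2}$ transcripts.

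**Repeated swaps can stall.** Consider two independent chains of $m/2$ calls, and a policy that almost always finishes whichever chain it starts. Its two dominant orders are $m^2/4$ swaps apart, and the intermediate orders can have arbitrarily small probability. A swap chain that preserves the policy's distribution then needs arbitrarily long to cross. These examples motivate working with partial workflows, which are shared by many distant orders.

## 4 METHOD

**Overview.** We organize all verified orders of a rollout into a diagram of partial executions. One forward pass propagates probability through the diagram and compresses the histories arriving at each node into a pool. The observed prefix always occupies a slot, which makes the final weighted score an exact conditional expectation.

### 4.1 Verified cells and order memory

**Interaction.** Fix a task and omit it from the notation. A *block* is a call with its deterministic output, taken from a finite alphabet. A *history* is an executable word of blocks. Complete histories, or *transcripts*, have length $m\ge2$, after padding with forced null blocks if necessary.

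The policy $\pi_\theta(a\mid u)$ is differentiable and has support independent of $\theta$. At the current parameter, write $p(u)$ for the probability of a history and $p(\xi\mid u)$ for that of a continuation. Call $u$ *supported* if $p(u)>0$. The score is $\psi(\tau)=\nabla_\theta\log p_\theta(\tau)$, and the target gradient is $g=\mathbb E[R\psi]$.

**Equivalence.** Fix an equivalence relation on histories of equal length such that:

- **(E1)** If $u\equiv u'$ and $ua$ is a history, then $u'a$ is a history and $ua\equiv u'a$.
- **(E2)** Equivalent transcripts have equal reward.

For terminal-state rewards, containing the same blocks and reaching the same complete state is such a relation.

A class $v=[u]$ is a *node*, its *level* is the length of $u$, and its mass is $M(v)=\sum_{u\in v}p(u)$. Nodes at level $m$ are *cells*. The *diagram* $\Gamma(C)$ consists of the nodes of proper prefixes of members of $C$. We assume that verification supplies this diagram.

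Full aggregation replaces $\psi$ by $\bar\psi(C)=\mathbb E[\psi\mid C]$. Any reward-independent replacement that is unbiased for all rewards satisfying (E2) must have conditional mean $\bar\psi(C)$. Full aggregation therefore has the least variance among such replacements.

**Workflows.** A cell *has workflow* $P$, a partial order on $m$ calls, if its members are the linear extensions of $P$ and two prefixes are equivalent exactly when they contain the same calls. Its diagram is then the set of proper ideals, or downward-closed subsets, of $P$. Let $e(I)$ count the linear extensions of $I$, and define

$$W_D(P)=\sum_{I\subsetneq P\ \text{ideal}}\min\{D,e(I)\}. \tag{1}$$

**Order memory.** For a node $v$, put

$$\lambda(v)=\sum_{\xi}\ \max_{u\in v,\ p(u)>0}p(\xi\mid u), \tag{2}$$

where $\xi$ ranges over complete continuations and an empty maximum is zero. The policy has *order memory at most $D$* if $\lambda(v)\le D$ for every node. This condition compares only equivalent histories. Dependence on which calls were made, and on what they returned, is unrestricted.

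**Proposition 1 (Sources of bounded memory).** *Each of the following conditions on the supported members of $v$ implies $\lambda(v)\le D$:*

1. *They induce at most $D$ distinct continuation laws.*
2. *The matrix $[p(\xi\mid u)]_{u,\xi}$ has rank at most $D$.*
3. *Replacing one by another changes each continuation's probability by a factor of at most $D$.*

For example, an agent that retains $b$ bits about the order of its calls has order memory at most $2^b$.

### 4.2 Aggregating over the diagram

A *policy query* submits a task and a history, and receives the next-block distribution and its gradient.

**Algorithm 1: Lattice aggregation**

**Require:** rollout $\tau$, its cell $C$, and pool size $N\ge2$.

1. Give the empty history weight $\eta_0=1$.
2. For $t=1,\dots,m$ and each level-$t$ node $v\in\Gamma(C)\cup\{C\}$:
   - **Extend.** Set $\gamma_t(ua)=\eta_{t-1}(u)\pi_\theta(a\mid u)$ for $ua\in v$, and set $\widehat M(v)=\sum_{u\in v}\gamma_t(u)$. If $t=m$ or $\widehat M(v)=0$, create no pool and skip the next three steps.
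   - **Resample.** Fill $N$ slots with independent draws from $\gamma_t/\widehat M(v)$ on $v$.
   - **Plant.** If $\tau_{\le t}\in v$, overwrite a uniformly chosen slot with $\tau_{\le t}$.
   - **Weight.** Set $\eta_t(u)$ to $\widehat M(v)/N$ times the number of slots holding $u$.
3. Return $\widehat\psi=\sum_{u\in C}\gamma_m(u)\psi(u)/\widehat M(C)$.

Only histories of positive weight are stored or queried. Every proper prefix of a surviving transcript has been queried, so its score needs no further queries. The total is at most $\sum_{v\in\Gamma(C)}\min\{N,|v|\}$, which equals $W_N(P)$ for workflow $P$.

### 4.3 Conditional scores and residual noise

**Theorem 1 (Mean and covariance over all verified orders).** *Let $\tau\sim p$, and suppose the policy has order memory at most $D$. There are numbers $\alpha(C)\in(0,1]$, independent of the score, such that every cell of positive mass satisfies*

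$$\mathbb E[\widehat\psi\mid C]=\bar\psi(C),\qquad \operatorname{Cov}(\widehat\psi\mid C)\preceq(1-\alpha(C))\operatorname{Cov}(\psi\mid C), \tag{3}$$

*and*

$$\mathbb E\left[\frac1{\alpha(C)}\right]\le\left(1+\frac{2D+1}{N-1}\right)^{m-1}. \tag{4}$$

Pools of size $O(mD/\varepsilon)$ thus leave an expected fraction at most $\varepsilon$ of the order noise, simultaneously in all directions. Every policy has some finite order memory. Unbiasedness and the covariance ordering therefore hold for every policy and every $N\ge2$.

The theorem also covers PWPO's leave-one-out advantages $A_i$. These are determined by the cells, and the rollouts and their pools are independent given the cells. For a batch of $n$ rollouts, the covariance in excess of full aggregation is consequently $n^{-2}\sum_i\mathbb E[A_i^2\operatorname{Cov}(\widehat\psi_i\mid C_i)]$.

### 4.4 The query cost of order noise

Fix a workflow $P$ and an integer $D\ge1$. An *instance* consists of a finite task distribution, an environment whose cells have workflow $P$, a reward with $|R|\le1$, and a policy with order memory at most $D$ and $\|\psi\|\le1$.

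An *estimator* knows the task distribution, the transitions, and the equivalence. It receives $n$ independent on-policy rollouts with their tasks and rewards. It may then make adaptive policy queries and perform unlimited computation. Write

$$V_{\rm seq}=\operatorname{tr}\operatorname{Cov}(R\psi)\le1,\qquad V_{\rm cell}=\operatorname{tr}\operatorname{Cov}(R\bar\psi).$$

Raw gradients have mean squared error (MSE) $V_{\rm seq}/n$, and full enumeration has MSE $V_{\rm cell}/n$.

**Theorem 2 (The cost of removing order noise).** *For every workflow $P$ with $m\ge2$ calls, every integer $D\ge1$, and every $\varepsilon\in(0,1)$, the following hold.*

**(a)** *With at most $(3m/\varepsilon)W_D(P)$ queries per rollout, lattice aggregation is unbiased on every instance and achieves*

$$\mathrm{MSE}\le\frac{\min\{V_{\rm seq},\,V_{\rm cell}+\varepsilon\}}n.$$

**(b)** *Let $1\le q\le\varepsilon^3W_D(P)/(144m)$ and $n\ge n_0(\varepsilon)$. For every estimator making at most $nq$ queries in total, some instance has*

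$$V_{\rm cell}\le\varepsilon\qquad\text{and}\qquad\mathrm{MSE}\ge\frac{1-\varepsilon}n.$$

*Proof sketch.* Planting can greatly inflate the estimated mass of one node. Summed over all nodes of a level, however, even the worst-case inflation grows by at most a factor $1+2D/N$ per step. This gives Theorem 1 and part (a). For part (b), the policy reaches one of about $W_D(P)/m$ prefixes and writes a random hash of that prefix into a call argument. Averaging requires other prefixes with the same hash, and queries rarely find them. Appendices A.2–A.5 contain the full proofs. □

Table 1 evaluates the threshold. With at most $w$ mutually independent calls, Dilworth's theorem covers $P$ by $w$ chains, so there are at most $(1+m/w)^w$ ideals. When $D\ge e(P)$, the last level of (1) alone contributes $e(P)$. For unrestricted policies, enumeration is therefore optimal up to polynomial factors.

Table 1: **Number of orders and cost of aggregation.**

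| Workflow | Number of orders | $W_D(P)$ |
|---|---|---|
| $m/2$ successive commuting pairs | $2^{m/2}$ | at most $3mD/2$ |
| Concurrency at most $w$ | at most $w^m$ | at most $D(1+m/w)^w$ |
| $m$ independent calls | $m!$ | between $2^m-1$ and $D2^m$ |
| Any $P$, with $D\ge e(P)$ | $e(P)$ | between $e(P)$ and $m\,e(P)$ |

## 5 EXTENSIONS

Four questions test the scope of Theorem 2. Appendix A proves each answer.

### 5.1 RQ1: What if rare orders violate the memory bound?

The maximum in (2) includes orders that the policy seldom produces. A guarantee is also available in terms of typical rollouts. Let $p(C\mid v)=\sum_{u\in v}p(u)p(C\mid u)/M(v)$. For a supported $\tau\in C$, define

$$\iota(\tau)=\max_{1\le t<m}\frac{p(C\mid\tau_{\le t})}{p(C\mid[\tau_{\le t}])}.$$

This is the largest factor by which knowing the order of a prefix raises the probability of the realized cell.

**Theorem 3 (Arbitrary policies).** *If $\|\psi-\bar\psi\|\le G$, then for every $D\ge1$,*

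$$\mathbb E\|\widehat\psi-\bar\psi\|^2\le G^2\left(\frac{8mD}N+9\Pr\{\iota(\tau)>D\}\right).$$

**Takeaway 1.** Rollouts with exceptional order sensitivity contribute error only in proportion to their probability.

### 5.2 RQ2: Does aggregation extend to off-policy ratios?

PWPO's objective uses ratios of cell masses. For a candidate policy $\pi'$, the full-cell ratio is $\rho(C)=M'(C)/M(C)$. Run Algorithm 1 independently under $\pi'$ with planting omitted, and set $\widehat\rho=\widehat M'(C)/\widehat M(C)$.

**Proposition 2 (Unbiased full-cell ratios).** *Suppose both policies support every history and have order memory at most $D$. Then $\mathbb E[\widehat\rho\mid C]=\rho(C)$, and*

$$\mathbb E|\widehat\rho-\rho|\le2\sqrt{\mathbb E[\rho^2]\left((1+D/N)^{m-1}-1\right)}.$$

Each term of the clipped objective is $|A|$-Lipschitz in its ratio, so this bound also controls the objective's value. Here aggregation can matter exponentially. In the first example of Section 3, changing each order probability from $0.5$ to $0.9$ gives a transcript ratio with second moment $1.64^{m/2}$. The full-cell ratio is one.

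**Takeaway 2.** The accuracy of the ratio depends on how much the policies disagree about cells, however much they disagree about order.

### 5.3 RQ3: How many rollouts can policy queries replace?

Theorem 2(b) follows from a bound that holds at every budget.

**Theorem 4 (Exchange rate).** *Let $k\ge2$ be an integer with $W_D(P)\ge mk$. For every estimator using $n$ rollouts and at most $Q$ queries, the supremum of its MSE over instances with $V_{\rm cell}\le2/k$ is at least*

$$\frac{1-o(1)}{n+8k^2mQ/W_D(P)},$$

*where the $o(1)$ term depends only on $k$ and $n$ and vanishes as $n\to\infty$.*

**Takeaway 3.** In the worst case, replacing one rollout requires order $W_D(P)/m$ policy queries.

### 5.4 RQ4: Can access to the policy's code replace a memory bound?

A *one-way permutation* is a polynomial-time permutation of $\{0,1\}^d$ that no probabilistic polynomial-time algorithm inverts on a non-negligible fraction of inputs. Negligible means smaller than every inverse polynomial.

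**Proposition 3 (Explicit policies).** *Assume one-way permutations exist, and fix a power of two $k\ge2$. There is a polynomial-time family of tasks and policies with concurrency two, $|\psi|=1$, and $\mathbb E\bar\psi^2=1/k$, with the following property. Every probabilistic polynomial-time score $S(x,\tau)$ with polynomially bounded output and $\mathbb E[S\mid x,C]=\bar\psi(C)$ satisfies $\mathbb ES^2\ge1-\operatorname{negl}(m)$.*

**Takeaway 4.** Under this assumption, efficient unbiased aggregation needs some restriction on the policy even when its code is known.

## 6 CONCLUSION

The cost of removing order noise is governed by the number of partial workflows, each counted once for every order the policy can remember. Lattice aggregation attains this cost up to polynomial factors while remaining exactly unbiased. At fixed accuracy, a factor of order $m^2$ separates our upper and lower bounds. The bounds count policy queries and exclude the cost of verifying the diagram, so the method is most relevant when rollouts are scarce. We report no experiments, and the order memory of deployed language models remains to be measured.

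## REFERENCES

C. Andrieu, A. Doucet, and R. Holenstein. Particle Markov chain Monte Carlo methods. *Journal of the Royal Statistical Society B*, 2010.

C. Andrieu, A. Lee, and M. Vihola. Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. *Bernoulli*, 2018.

Anonymous. Pairwise workflow policy optimization for tool-using language agents. Under review, 2026.

M. Arenas, L. A. Croquevielle, R. Jayaram, and C. Riveros. #NFA admits an FPRAS: Efficient enumeration, counting, and uniform generation for logspace classes. *Journal of the ACM*, 2021.

G. Arnon, A. Bogdanov, P. Lou, G. Malavolta, A. Rosen, and L. Taschin. Limitations on autoregressive token generation via sequential sampling. arXiv:2610.14615, 2026.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 2008.

G. Brightwell and P. Winkler. Counting linear extensions. *Order*, 1991.

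P. C. Chen. Heuristic sampling: A method for predicting the performance of tree searching programs. *SIAM Journal on Computing*, 1992.

K. De Loof, H. De Meyer, and B. De Baets. Exploiting the lattice of ideals representation of a poset. *Fundamenta Informaticae*, 2006.

C. Eisenach, H. Yang, J. Liu, and H. Liu. Marginal policy gradients: A unified family of estimators for bounded action spaces with applications. *ICLR*, 2019.

Y. Fujita and S. Maeda. Clipped action policy gradient. *ICML*, 2018.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

O. Goldreich and L. A. Levin. A hard-core predicate for all one-way functions. *STOC*, 1989.

N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. J. Foster, and A. Krishnamurthy. Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.

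I. Issa, A. B. Wagner, and S. Kamath. An operational approach to information leakage. *IEEE Transactions on Information Theory*, 2020.

F. Lindsten, R. Douc, and E. Moulines. Uniform ergodicity of the particle Gibbs sampler. *Scandinavian Journal of Statistics*, 2015.

A. Montanari. Computational implications of reducing data to sufficient statistics. *Electronic Journal of Statistics*, 2015.

M. Naor and M. Yung. Universal one-way hash functions and their cryptographic applications. *STOC*, 1989.

Y. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 1987.

Z. Xie, S. Xiang, H. He, and D. Liu. Quotient DAGs for off-policy evaluation: Forward-flow importance sampling and exact slate propensities. arXiv:2605.29500, 2026.

## A PROOFS

For a measure $\gamma$ and a function $f$, write $\gamma(f)=\sum_u\gamma(u)f(u)$. We use the convention $0/0=0$.

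### A.1 Bounded order memory

*Proof of Proposition 1.* Condition 1 implies condition 2. For condition 2, we use a barycentric spanner (Awerbuch & Kleinberg, 2008). Let $d\le D$ be the rank and fix coordinates on the row space. Choose rows $u_1,\dots,u_d$ whose determinant has the largest absolute value. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Hence $\max_up(\xi\mid u)\le\sum_{j\le d}p(\xi\mid u_j)$, and summing over $\xi$ gives $\lambda(v)\le d$.

For condition 3, fix a supported $u'\in v$ and sum the inequality $\max_up(\xi\mid u)\le Dp(\xi\mid u')$ over $\xi$. □

### A.2 Planting as a change of measure

For the analysis, run Algorithm 1 on *all* nodes. By (E1), every member of a node in $\Gamma(C)$ is a prefix of a member of $C$. The pools in $\Gamma(C)$ therefore depend only on one another, and this extension leaves the output unchanged.

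Let $X$ denote all pools. We use three laws for $X$:

- $\mathbb P_0$ omits planting.
- $\mathbb P_\tau$ plants one supported transcript.
- $\mathbb P_{\tau,\tau'}$ plants two supported transcripts. When their prefixes lie in the same node, they receive two distinct uniformly chosen slots.

Under $\mathbb P_0$, the conditional mean of $\eta_t$ given the earlier pools is $\gamma_t$. Induction gives $\mathbb E_0\gamma_t(u)=p(u)$ and $\mathbb E_0\widehat M(v)=M(v)$.

**Lemma 1 (Planted densities).** *For supported $\tau,\tau'$,*

$$\frac{d\mathbb P_\tau}{d\mathbb P_0}=\frac{\gamma_m(\tau)}{p(\tau)},\qquad \frac{d\mathbb P_{\tau,\tau'}}{d\mathbb P_0}\le\left(\frac N{N-1}\right)^{m-1}\frac{\gamma_m(\tau)\gamma_m(\tau')}{p(\tau)p(\tau')}. \tag{A.1}$$

*If $\tau\sim p$ is planted, then given $C$ the pools have law $(\widehat M(C)/M(C))\mathbb P_0$. Given $C$ and $X$, the rollout has law $\gamma_m/\widehat M(C)$ on $C$.*

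*Proof.* Condition on the pools before level $t$, and let $\gamma_t(u)>0$. Put $\nu(u)=\gamma_t(u)/\widehat M([u])$, and let $c(u)$ count the slots holding $u$. Forcing a uniform slot to equal $u$ multiplies the independent sampling law by

$$\ell_t(u)=\frac{c(u)}{N\nu(u)}=\frac{\eta_t(u)}{\gamma_t(u)}.$$

Planting $u,u'$ in different nodes multiplies the law by $\ell_t(u)\ell_t(u')$. In a common node with slots $U_1,\dots,U_N$, the factor is

$$\frac{\#\{(i,j):i\ne j,\ U_i=u,\ U_j=u'\}}{N(N-1)\nu(u)\nu(u')}\le\frac N{N-1}\ell_t(u)\ell_t(u').$$

A planted prefix always has positive $\gamma_t$, by induction on $t$. The extension step gives $\prod_{t=1}^{m-1}\ell_t(\tau_{\le t})=\gamma_m(\tau)/p(\tau)$, where both sides are zero once a factor vanishes. This proves (A.1).

Given $C$, the joint law of $(\tau,X)$ is therefore $\gamma_m(\tau)\mathbb P_0(X)/M(C)$. Its marginal and conditional laws are as stated. □

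### A.3 The total influence of planted paths

For $j\in\{1,2\}$, let $\kappa_j(v)$ be the largest expectation of $\widehat M(v)$ over all choices of $j$ supported planted transcripts. These transcripts need not pass through $v$, and the maximizing choice may differ from node to node.

**Lemma 2 (Summed worst-case mass).** *If the order memory is at most $D$, then for $1\le t\le m$,*

$$K_t:=\sum_{v\text{ at level }t}\kappa_j(v)\le(1+jD/N)^{t-1}.$$

*Proof.* For $w$ at level $s<t$ and $v$ at level $t$, let $b(w,v)$ be the maximum of $p(v\mid u)$ over supported $u\in w$. By (E1), the level-$t$ node visited by $u\xi$ depends only on $w$ and $\xi$. The complete continuations from $w$ thus split into disjoint sets $\Xi_v$, and

$$\sum_vb(w,v)=\sum_v\max_u\sum_{\xi\in\Xi_v}p(\xi\mid u)\le\lambda(w)\le D. \tag{A.2}$$

Fix $v$ and the planted transcripts, and put $f(u)=p(v\mid u)$. Then

$$\gamma_1(f)=M(v),\qquad\gamma_{s+1}(f)=\eta_s(f)\quad(s<t),\qquad\gamma_t(f)=\widehat M(v).$$

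Given the earlier pools, each unplanted slot in a level-$s$ node $w$ contributes $\gamma_s(\mathbf 1_wf)/N$ to $\eta_s(f)$ in expectation. There are at most $N$ such slots, and $f\ge0$. A planted slot in $w$ contributes at most $\widehat M(w)b(w,v)/N$. Each level has $j$ planted slots, located in deterministic nodes. Hence

$$\mathbb E\gamma_{s+1}(f)\le\mathbb E\gamma_s(f)+\frac jN\sum_{w\text{ at level }s}\kappa_j(w)b(w,v).$$

The added term does not depend on the planted transcripts. Sum over $s$ and then maximize over them:

$$\kappa_j(v)\le M(v)+\frac jN\sum_{s=1}^{t-1}\ \sum_{w\text{ at level }s}\kappa_j(w)b(w,v).$$

Summing over $v$ and applying (A.2) gives $K_t\le1+(jD/N)\sum_{s=1}^{t-1}K_s$. Since $K_1=1$, induction proves the bound. □

### A.4 Covariance and the upper bound

*Complete proof of Theorem 1.* By Lemma 1, $\widehat\psi=\mathbb E[\psi(\tau)\mid C,X]$. This proves the mean identity.

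Fix $C$. Given the pools, draw two transcripts independently from $\gamma_m/\widehat M(C)$. By Lemma 1 and Jensen's inequality, their joint law satisfies

$$\begin{aligned}J(\tau,\tau')&=\frac1{M(C)}\mathbb E_0\left[\frac{\gamma_m(\tau)\gamma_m(\tau')}{\widehat M(C)}\right]\\&\ge\left(1-\frac1N\right)^{m-1}\frac{p(\tau)p(\tau')}{M(C)}\,\mathbb E_{\tau,\tau'}\left[\frac1{\widehat M(C)}\right]\\&\ge\alpha(C)\,p(\tau\mid C)\,p(\tau'\mid C),\end{aligned}$$

where

$$\alpha(C)=\left(1-\frac1N\right)^{m-1}\frac{M(C)}{\kappa_2(C)}.$$

Summing over $\tau,\tau'$ shows that $\alpha(C)\le1$. With $\Delta=\psi(\tau)-\psi(\tau')$, the law of total covariance gives

$$\operatorname{Cov}(\psi\mid C)-\operatorname{Cov}(\widehat\psi\mid C)=\frac12\sum_{\tau,\tau'}J(\tau,\tau')\Delta\Delta^\top\succeq\alpha(C)\operatorname{Cov}(\psi\mid C).$$

This is (3). Finally, an on-policy cell has probability $M(C)$, which cancels the same factor in $\alpha(C)$. Lemma 2 yields

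$$\mathbb E\frac1{\alpha(C)}\le\left(1-\frac1N\right)^{-(m-1)}\sum_C\kappa_2(C)\le\left(\frac{N+2D}{N-1}\right)^{m-1}.\qquad\square$$

*Complete proof of Theorem 2(a).* Take $N=1+\lceil3D(m-1)/\varepsilon\rceil\le3mD/\varepsilon$. The number of queries per rollout is at most $W_N(P)\le(3m/\varepsilon)W_D(P)$.

Equation (4) gives $\mathbb E[1/\alpha]\le e^\varepsilon$. By Jensen's inequality, $\mathbb E[1-\alpha]\le1-e^{-\varepsilon}\le\varepsilon$. Conditioning on the task $x$ and the cell shows that $R\widehat\psi$ is unbiased and that

$$\operatorname{tr}\operatorname{Cov}(R\widehat\psi)\le V_{\rm cell}+\mathbb E\left[(1-\alpha)R^2\operatorname{tr}\operatorname{Cov}(\psi\mid x,C)\right].$$

The right side is at most $V_{\rm cell}+\varepsilon$. Replacing $1-\alpha$ by one turns it into $V_{\rm seq}$. Averaging $n$ independent copies completes the proof. □

### A.5 The lower bound for every workflow

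*Complete proof of Theorem 4.* Write $W=W_D(P)$.

**Selecting prefixes.** Number the calls. Let $\mathcal U$ contain, for each ideal $I$, its lexicographically first $\min\{D,e(I)\}$ linear extensions. This set is closed under prefixes. Indeed, if $D$ orders of the same ideal precede $u$, then appending $\xi$ to them gives $D$ orders preceding $u\xi$.

Every proper ideal has an enabled call. Some call $a_*$ is therefore enabled after at least $W/m$ words of $\mathcal U$. Choose a set $Z$ of such words with

$$L:=|Z|=k\lfloor W/(mk)\rfloor\ge W/(2m).$$

**Environment and policy.** Each call writes its argument into its own register and returns a constant. It can run once, after its predecessors. Arguments lie in $\{0\}\cup(\{1,\dots,L/k\}\times\{\pm1\})$. Histories are equivalent when they contain the same blocks, so every cell has workflow $P$.

Tasks are uniform on $\{1,\dots,T\}$, where $T$ will be large. Each task has a $k$-to-one labelling $h_x:Z\to\{1,\dots,L/k\}$ and signs $s_x:Z\to\{\pm1\}$. The policy has a scalar parameter and acts as follows:

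1. It executes a uniform word $z\in Z$ with zero arguments.
2. It calls $a_*$ with argument $(h_x(z),b)$, where the sign $b$ has probability $(1+\theta bs_x(z))/2$.
3. It finishes by repeatedly making the least enabled call with argument zero.

This is an autoregressive policy. Let $c(u)$ count the words of $Z$ that extend or equal $u$. When $c(u)>0$, the policy calls $a\ne a_*$ with probability $c(ua)/c(u)$, and calls $a_*$ with probability $\mathbf 1\{u\in Z\}/c(u)$. At all other histories it uses rule 3. A query at $z\in Z$ reveals $(h_x(z),s_x(z))$, and other queries reveal nothing about $h_x$ or $s_x$.

Before $a_*$, supported histories lie in $\mathcal U$, so each node contains at most $D$ of them. After $a_*$, the node determines the continuation. The order memory is therefore at most $D$.

Given signs $y_x(\ell)$, assign reward $b\,y_x(\ell)$ when $a_*$ has argument $(\ell,b)$, and zero otherwise. Put $S_x(\ell)=\sum_{z:h_x(z)=\ell}s_x(z)$. At $\theta=0$,

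$$\psi=bs_x(z),\qquad\bar\psi=\frac{bS_x(\ell)}k,\qquad g=\frac1T\sum_x\frac1L\sum_\ell y_x(\ell)S_x(\ell).$$

**Random instances.** Let $n\ge2$, $\mu_0=n^{-1/3}/k$, and $|\mu|\le\mu_0$. Choose all $h_x$ and $s_x$ independently and uniformly. Given these, choose the signs $y_x(\ell)$ independently with means $\mu S_x(\ell)$.

Since $\mathbb ES_x(\ell)^2=k$, the gradient $g$ averages $T$ independent variables in $[-1,1]$ with mean $\mu$. Likewise, $V_{\rm cell}$ is at most the second moment of $\bar\psi$, which averages $T$ independent variables in $[0,1]$ with mean $1/k$. Thus

$$\mathbb E|g-\mu|\le T^{-1/2},\qquad\Pr\{V_{\rm cell}\ge2/k\}\le k^2/T. \tag{A.3}$$

**The estimator's likelihood.** The $n$ sampled tasks are distinct with probability at least $1-n^2/T$. Condition on any distinct tasks, and fix the estimator's random seed. For rollout $i$, let $z_i$ be its word in $Z$, and let $y_i,S_i$ be the values at its label. Reveal the sign of $z_i$ for free.

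Relative to $\mu=0$, the joint law of all $h_x$, all $s_x$, and the rollouts with their rewards has density $\prod_i(1+\mu y_iS_i)$.

At any stage of querying, let $\widehat S_i$ sum the signs of the revealed words that share rollout $i$'s task and label. Under $\mu=0$, the unrevealed signs are independent and uniform given the estimator's view and all labellings. Averaging over them shows that the view and the labellings have joint density

$$\prod_{i=1}^n(1+\mu y_i\widehat S_i) \tag{A.4}$$

relative to $\mu=0$. This expression depends only on the view. It is therefore the view's likelihood ratio. Moreover, for every $\mu$, the labellings remain uniform among those consistent with the view.

**Counting useful queries.** Let $k_i\le k-1$ count the words other than $z_i$ that are eventually found with rollout $i$'s task and label. The $j$th new word queried in that task has this label with conditional probability at most $(k-1)/(L-j)$. For $j\le L/2$, this is at most $2(k-1)/L$. At most $2Q/L$ tasks receive more than $L/2$ queries, and each contributes at most $k-1$. Hence

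$$\mathbb E_\mu\sum_ik_i\le4(k-1)Q/L.$$

Also $\widehat S_i^2\le(1+k_i)^2\le1+(k+1)k_i$. Differentiating the logarithm of (A.4) twice bounds the Fisher information of the final view:

$$\mathcal I(\mu)=\mathbb E_\mu\sum_i\frac{\widehat S_i^2}{(1+\mu y_i\widehat S_i)^2}\le\frac{n+8k^2mQ/W}{(1-n^{-1/3})^2}.$$

**From information to error.** We use the van Trees inequality (Gill & Levit, 1995). For a smooth positive likelihood on a finite sample space, and a smooth prior density $\varphi$ vanishing at the ends of its interval, it states that

$$\mathbb E(\widehat g-\mu)^2\ge\left(\mathbb E\mathcal I(\mu)+\int(\varphi')^2/\varphi\right)^{-1}.$$

Take $\varphi(\mu)=\frac{15}{16\mu_0}(1-\mu^2/\mu_0^2)^2$, for which the integral is $10/\mu_0^2=10k^2n^{2/3}$. Then

$$\mathbb E(\widehat g-\mu)^2\ge B:=\frac{\left[(1-n^{-1/3})^{-2}+10k^2n^{-1/3}\right]^{-1}}{n+8k^2mQ/W}.$$

We may clip $\widehat g$ to $[-1,1]$, since $|g|\le1$. Average over seeds and tasks and apply (A.3):

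$$\mathbb E\left[(\widehat g-g)^2\mathbf 1\{V_{\rm cell}<2/k\}\right]\ge(1-n^2/T)B-4T^{-1/2}-4k^2/T.$$

Letting $T\to\infty$ shows that the supremum of the MSE over the stated instances is at least $B$. □

*Complete proof of Theorem 2(b).* Set $k=\lceil2/\varepsilon\rceil\le3/\varepsilon$ and $Q=nq$. The assumptions on $q$ give $W\ge mk$ and $8k^2mq/W\le\varepsilon/2$. Theorem 4 gives the bound $(1-o(1))/(n(1+\varepsilon/2))$. This strictly exceeds $(1-\varepsilon)/n$ for $n\ge n_0(\varepsilon)$. □

### A.6 Arbitrary policies

*Complete proof of Theorem 3.* Assume $G>0$. Fix a cell $C$ with $M=M(C)>0$, and put $f=(\psi-\bar\psi(C))/G$ on its supported members. Let $\mathcal G$ contain those members with $\iota\le D$, and let $\delta_C=p(C\setminus\mathcal G)$. Define

$$H(u)=\sum_{\xi:\,u\xi\in\mathcal G}p(\xi\mid u)\,\big(f(u\xi),1\big),$$

and write $\beta(u)$ for its last coordinate. Then $\|H(u)\|\le\sqrt2\beta(u)$. At levels $1,\dots,m-1$ we also have $\beta(u)\le Dp(C\mid[u])$, because either $\beta(u)=0$ or $u$ is a prefix of a member of $\mathcal G$.

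Under $\mathbb P_0$, the vectors $z_t=\gamma_t(H)-(0,M)$ form a martingale. Since $f$ is centered on $C$, we have $\|z_1\|\le\sqrt2\delta_C$. Independence of the slots bounds the conditional second moment of $z_{t+1}-z_t$ by

$$\frac1N\sum_v\widehat M(v)\gamma_t(\mathbf 1_v\|H\|^2)\le\frac{2D}NB_t\gamma_t(\beta),\qquad B_t=\sum_v\widehat M(v)p(C\mid v).$$

The sums run over level-$t$ nodes of positive mass, so $\mathbb E_0B_t=M$.

Let $\Phi(z)=\sqrt{M^2+\|z\|^2}-M$. We have $\gamma_t(\beta)\le M+\|z_t\|\le\sqrt{2(M^2+\|z_t\|^2)}$. The martingale property and concavity of the square root give

$$\mathbb E_0[\Phi(z_{t+1})\mid\text{earlier pools}]\le\Phi(z_t)+\frac{2DB_t\gamma_t(\beta)/N}{2\sqrt{M^2+\|z_t\|^2}}\le\Phi(z_t)+\frac{\sqrt2DB_t}N.$$

Since $\Phi(z_1)\le\|z_1\|$, it follows that $\mathbb E_0\Phi(z_m)\le\sqrt2(\delta_C+mDM/N)$.

Write $z_m=(A,Y-M)$ and $r=\|z_m\|$. Then $M\le Y+r$ and $\|A\|\le\min\{Y,r\}$. Because $r^2/(2Y+3r)$ increases with $r$,

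$$\Phi(z_m)\ge\frac{r^2}{2M+r}\ge\frac{r^2}{2Y+3r}\ge\frac{\|A\|^2}{5Y}.$$

Apply Lemma 1, and split $C$ into $\mathcal G$ and its complement using Cauchy–Schwarz:

$$\begin{aligned}\frac M{G^2}\mathbb E[\|\widehat\psi-\bar\psi\|^2\mid C]&=\mathbb E_0\frac{\|\gamma_m(\mathbf 1_Cf)\|^2}{\widehat M(C)}\le\mathbb E_0\left[\frac{\|A\|^2}Y+\gamma_m(\mathbf 1_{C\setminus\mathcal G})\right]\\&\le5\sqrt2\left(\delta_C+\frac{mDM}N\right)+\delta_C.\end{aligned}$$

Sum over cells and use $5\sqrt2<8$. □

### A.7 Off-policy ratios

*Proof of Proposition 2.* Full support and (E1) imply, by induction on the level, that every estimated mass is positive under $\mathbb P_0$. Lemma 1 then gives $\mathbb E[1/\widehat M(C)\mid C]=1/M(C)$. The numerator is independent given $C$ and has mean $M'(C)$. This proves unbiasedness.

By (A.1),

$$\mathbb E_0\widehat M(C)^2=\sum_{\tau\in C}p(\tau)\mathbb E_\tau\widehat M(C)\le M(C)\kappa_1(C).$$

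Lemma 2 therefore gives $\sum_C\operatorname{Var}_0(\widehat M(C))/M(C)\le\zeta$, where $\zeta=(1+D/N)^{m-1}-1$. The same bound holds for $\pi'$. By Lemma 1 and Cauchy–Schwarz, with both runs now unplanted,

$$\begin{aligned}\mathbb E|\widehat\rho-\rho|&=\sum_C\mathbb E_0|\widehat M'(C)-\rho(C)\widehat M(C)|\\&\le\sum_C\mathbb E_0|\widehat M'(C)-M'(C)|+\sum_C\rho(C)\mathbb E_0|\widehat M(C)-M(C)|\\&\le\sqrt\zeta+\sqrt{\zeta\,\mathbb E\rho^2}.\end{aligned}$$

The claim follows from $\mathbb E\rho^2\ge1$. □

### A.8 Explicit policies

*Proof of Proposition 3.* Let $f$ be a one-way permutation of $\{0,1\}^d$, identified with $\mathbb F_{2^d}$, and write $k=2^j$. A task is a uniform pair $x=(c,y)$ with $c\in\mathbb F_{2^d}\setminus\{0\}$ and $y\in\{0,1\}^d$. Let $h_c(z)$ be $c\cdot f(z)$ with its last $j$ bits deleted. This map is $k$-to-one.

Given uniform $(c,z)$, no efficient algorithm finds $z'\ne z$ with $h_c(z')=h_c(z)$, except with negligible probability. The argument is that of Naor & Yung (1989). To invert a uniform $w$, choose a uniform $z$ and a uniform nonzero $\Delta$ supported on the last $j$ bits. Outside the negligible event $f(z)=w$, set $c=\Delta/(f(z)-w)$. The pair $(c,z)$ is uniform and independent of $\Delta$. A collision $z'$ thus satisfies $f(z')=w$ with probability $1/(k-1)$.

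The workflow consists of $d$ successive commuting pairs and a final call. The policy orders the pairs by a uniform $z\in\{0,1\}^d$. Its final argument is $(h_c(z),b)$, where the sign $b$ has probability $(1+\theta b\chi_z(y))/2$ and $\chi_z(y)=(-1)^{\langle y,z\rangle}$. At $\theta=0$, the score is $\psi=b\chi_z(y)$. Orthogonality of characters gives $\mathbb E\bar\psi^2=1/k$.

Put $F_c(z,z')=\mathbb E[Sb\chi_{z'}(y)\mid c,z]$. Conditional unbiasedness and orthogonality give $\sum_{z:h_c(z)=h_c(z')}F_c(z,z')=1$ for every $z'$. Averaging over $c$ and $z'$ yields

$$1=\mathbb E[S\psi]+\mathbb E_{c,z}\sum_{z'\ne z:\ h_c(z')=h_c(z)}F_c(z,z'). \tag{A.5}$$

The Goldreich–Levin algorithm (Goldreich & Levin, 1989) applies to any polynomially bounded randomized function on $\{0,1\}^d$ that can be sampled at chosen inputs. For each fixed $a$, it lists in polynomial time, with probability at least $1/2$, all characters whose correlation with the function has magnitude at least $d^{-a}$.

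Given $(c,z)$, apply it to $y\mapsto Sb$. If some term of the sum in (A.5) had magnitude at least $d^{-a}$ with non-negligible probability, the list would supply a collision. Since $F_c$ is polynomially bounded, the expected sum has magnitude at most $kd^{-a}+\operatorname{negl}(d)$ for every $a$. Hence $\mathbb E[S\psi]\ge1-\operatorname{negl}(d)$. As $|\psi|=1$ and $m=2d+1$, Cauchy–Schwarz gives $\mathbb ES^2\ge1-\operatorname{negl}(m)$. □
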